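\documentclass[a4paper,10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Conditional Even Convexity without Random Local Convexity}
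\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed $L^0$-convex sets are known to be conditionally evenly convex in random locally convex modules. We study this property, over an atomless probability space, in two classes of metrizable modules that are not random locally convex in infinite dimension. For random vectors in a Banach space $X$, under convergence in probability uniformly on the dual ball, it holds if and only if $X$ has finite cotype; the same is true for the completion. For stochastically continuous random fields on a compact Hausdorff space $K$ it holds if and only if $K$ is scattered. The same conditions characterize the Hahn--Banach extension property and the dual representation of all regular, lower semicontinuous, quasi-convex maps. It follows that Kalton's theorem, by which separation forces local convexity in complete metrizable spaces, extends to modules over $L^0$ (with convergence in probability) exactly when the probability is purely atomic.
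\end{abstract}

\section{Introduction}

Fenchel \cite{Fe} called a set \emph{evenly convex} when it can be cut out by open half spaces. In a locally convex space every closed convex set is of this kind, and this fact underlies both the bipolar theorem and the dual representation of lower semicontinuous quasi-convex functions \cite{PV}. Among complete metrizable spaces local convexity cannot be dispensed with. Answering a question of Duren, Romberg and Shields \cite{DRS}, Kalton \cite{Ka} proved that such a space is locally convex as soon as all its closed subspaces are weakly closed.

\bigskip

With conditional risk measures in view, Frittelli and Maggis \cite{FM} introduced \emph{conditionally evenly convex} sets and derived from them the representation
\begin{equation}\label{rep}
\pi(x)=\sup_{u\in E^*}\cR(u(x),u),\qquad \cR(Y,u):=\inf\{\pi(\xi)\mid \xi\in E,\ u(\xi)\ge Y\},
\end{equation}
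of regular, evenly quasi-convex maps $\pi:E\to\bar L^0$ (see also \cite{FM2}). Here $E$ is a topological $L^0$-module and $E^*$ consists of its continuous $L^0$-linear functionals. To reach lower semicontinuous maps they postulate a separation property, called S-Closed. They verify it for topologies generated by $L^0$-seminorms, by means of the theorems of Filipovi\'c, Kupper and Vogelpoth \cite{FKV} and of Guo \cite{Guo}. To our knowledge, all the available theorems on the separation of closed $L^0$-convex sets assume some form of random local convexity; see \cite{GXC,GZZ}. (The example of Wu and Guo \cite{WG} concerns a different question, namely whether $L^0$-convex neighborhoods come from $L^0$-seminorms.) Kalton's theorem suggests that this assumption is unavoidable, all the more because much of conditional analysis can be obtained from classical analysis by Boolean valued transfer \cite{AZ}.

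\bigskip

We show that it is avoidable, and that conditional duality can depend on a property that plays no role in the static theory. Let the probability space be atomless and let $L^0$ carry the topology of convergence in probability. For a Banach space $X$, give the module $L^0(X)$ of $X$-valued random vectors the metric
\[
\|x-y\|_0=\sup_{f\in X^*,\ \|f\|\le1}\EE\big[\,|f(x)-f(y)|\wedge1\,\big].
\]
If $X$ is infinite dimensional, no family of $L^0$-seminorms generates this topology. Our main result, Theorem \ref{main}, states that in this module and in its completion
\begin{center}
\emph{all closed $L^0$-convex sets are conditionally evenly convex if and only if $X$ has finite cotype.}
\end{center}
The same condition is equivalent to S-Closed, to the Hahn--Banach extension property, and to the validity of (\ref{rep}) for all regular, lower semicontinuous, quasi-convex maps. Theorem \ref{scattered} gives the corresponding answer for stochastically continuous random fields. Corollary \ref{kalton} concludes that the conditional version of Kalton's theorem is true for purely atomic probabilities and for no others.

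On $L^0(X)$ the result can be read without the metric. Lower semicontinuity of a regular map amounts to a Fatou property along sequences such that $f(x_n)\to f(x)$ in probability for each $f\in X^*$, and $E^*$ consists of the functionals that are continuous along these sequences. As in the static theory of the Fatou property, the point is that the dual variables inherit the continuity of the map.

\bigskip

Three arguments are involved. The first is a minimax formula in which concatenation takes the place of convex combination. It joins the classical use of Lyapunov's theorem for decomposable sets (see \cite{HU}) with the separation argument behind Pietsch's domination theorem. The second is a form of Maurey's extrapolation theorem for summing operators \cite{Ma}. The third produces, in every space without finite cotype, a closed submodule that continuous functionals cannot distinguish from a point outside it. It rests on a random matching of coordinates in the copies of $\ell_\infty^n$ provided by Maurey and Pisier \cite{MP}. The device of tying all the blocks to one fixed vector goes back to \cite{Ka}.

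Section \ref{fields} describes the modules, Section \ref{results} contains the main results, and Section \ref{maps} applies them to quasi-convex maps and risk measures. The proofs are collected in Section \ref{proofs}.

\section{On modules of random fields}\label{fields}

We fix a probability space $(\Omega,\cG,\PP)$ and write $L^0=L^0(\Omega,\cG,\PP)$. The symbols $L^0_+$, $L^0_{++}$ and $\bar L^0$ denote the random variables with values in $[0,\infty)$, $(0,\infty)$ and $(-\infty,\infty]$. Relations between random variables or events hold almost surely, and their suprema and infima are essential ones. All vector spaces are real.

\bigskip

\noindent\textbf{Assumption:} $L^0$ carries the topology of convergence in probability. Except in Corollary \ref{kalton}, $\PP$ is atomless.

\bigskip

We recall some notions from \cite{FM}. Let $E$ be a topological $L^0$-module. A set $\cC\subseteq E$ is \emph{$L^0$-convex} if $\lambda x+(1-\lambda)y\in\cC$ for all $x,y\in\cC$ and $\lambda\in L^0$ with $0\le\lambda\le1$. We call it \emph{stable} if this holds for $\lambda=\one_A$, $A\in\cG$. It satisfies (CSet) if it contains $\sum_n\one_{A_n}x_n$ for all $x_n\in\cC$ and all countable partitions $\{A_n\}\subseteq\cG$ of $\Omega$. An \emph{$L^0$-seminorm} is a subadditive map $p:E\to L^0_+$ with $p(\lambda x)=|\lambda|p(x)$ for $\lambda\in L^0$. The module is \emph{random locally convex} if there is a family $\mathcal Z$ of $L^0$-seminorms such that a net $x_\alpha$ tends to $0$ exactly when $p(x_\alpha)\to0$ in probability for every $p\in\mathcal Z$.

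\begin{notation}
Let $\cC$ be nonempty and satisfy (CSet). A point $x$ is \emph{outside $\cC$ on} $B\in\cG$ if $\one_Ax\notin\one_A\cC$ for every non-null event $A\subseteq B$. The largest such $B$ is denoted by $H_{\cC,x}$; its complement is the largest event $A$ with $\one_Ax\in\one_A\cC$. The complement of the largest event $A$ with $\one_A\cC=\one_AE$ is denoted by $D_\cC$.
\end{notation}

Such a set $\cC$ is \emph{conditionally evenly convex} if
\begin{equation}\label{ecv}
\cC=\bigcap_{u\in\mathcal L}\{x\in E\mid u(x)<Y_u\text{ on }D_\cC\}
\end{equation}
for some $\mathcal L\subseteq E^*$ and $Y_u\in L^0$. When $E$ and $E^*$ satisfy (CSet), Theorem 11 of \cite{FM} gives the following criterion: $\cC$ is conditionally evenly convex if every $x$ that is outside $\cC$ on $D_\cC$ admits $u\in E^*$ with $u(\xi)<u(x)$ on $D_\cC$ for all $\xi\in\cC$.

A map $\pi:E\to\bar L^0$ is regular, (REG), if $\pi(\one_Ax+\one_{A^c}y)=\one_A\pi(x)+\one_{A^c}\pi(y)$ for all $x,y,A$. Let $T_\pi$ be the largest event on which some $\pi(\xi)$ is finite. Then $\pi$ is quasi-convex, (QCO), respectively lower semicontinuous, (LSC), if the sets
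\[
U_Y=\{\xi\in E\mid\pi(\xi)\one_{T_\pi}\le Y\},\qquad Y\in L^0,
\]
are $L^0$-convex, respectively closed.

\begin{definition}[Random fields]
For a nonempty compact Hausdorff space $K$, let $C(K,L^0)$ be the set of continuous maps $x:K\to L^0$, with the invariant metric given by
\[
\|x\|_0:=\sup_{t\in K}\EE\big[\,|x(t)|\wedge1\,\big].
\]
A \emph{module of random fields on $K$} is a submodule of $C(K,L^0)$ that satisfies (CSet).
\end{definition}

The space $C(K,L^0)$ is complete. It is a topological $L^0$-module, because the range of each $x$ is compact and hence bounded in probability. For $\lambda\in L^0$ with $|\lambda|\le1$, a real $\gamma\in[0,1]$ and $A\in\cG$ we have
\begin{equation}\label{elem}
\|\lambda x\|_0\le\|x\|_0,\qquad\|\gamma x\|_0\ge\gamma\|x\|_0,\qquad\|\one_Ax\|_0\le\PP(A).
\end{equation}
By the last inequality $C(K,L^0)$ satisfies (CSet), and so does every closed stable subset of a module of random fields $E$. Also $E^*$ satisfies (CSet), since convergence in probability can be checked on each member of a countable partition.

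For a Banach space $X$, let $L^0(X)$ be the module of strongly measurable $X$-valued random vectors. The module $L^0(C(K))$ of fields with continuous paths embeds in $C(K,L^0)$.

\begin{example}[Random vectors]\label{exvec}
Let $K$ be the unit ball of $X^*$ with the weak$^*$ topology. Then $X\subseteq C(K)$ isometrically, and $L^0(X)$ is a module of random fields on $K$. We always give it the metric $\|\cdot\|_0$, and we denote by $\widehat L^0(X)$ its closure in $C(K,L^0)$. The elements of this completion are cylindrical random variables. For instance, $\widehat L^0(\ell^1)$ consists of the streams of payments $(x_n)$ such that $\sum_nf_nx_n$ converges in probability, uniformly over deterministic $f\in[-1,1]^{\mathbb N}$. It contains $(\varepsilon_n/n)$ for independent random signs $\varepsilon_n$.
\end{example}

\begin{proposition}\label{notrlc}
A module of random fields on $K$ that contains an infinite dimensional subspace of $C(K)$ is not random locally convex. This applies to $L^0(X)$ and $\widehat L^0(X)$ when $\dim X=\infty$, and to $C(K,L^0)$ when $K$ is infinite.
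\end{proposition}

\begin{notation}
$\cP(K)$ is the set of Radon probabilities on $K$. For $\nu\in\cP(K)$ we put
\[
d_\nu(x):=\int_K\big(|x(t)|\wedge1\big)\,\nu(dt),\quad x\in C(K,L^0);\qquad p_\nu(x):=\int_K|x(t)|\,\nu(dt),\quad x\in L^0(C(K)).
\]
Both are random variables. The first is a Bochner integral in $L^1(\PP)$, and on $L^0(C(K))$ it can be computed pathwise, so that $d_\nu\le p_\nu$ there. The map $d_\nu$ is regular and subadditive, and $\EE[d_\nu(x)]\le\|x\|_0$.
\end{notation}

The basic tool of the paper says that on a stable set the supremum over $K$ can be replaced by a single average.

\begin{theorem}[Minimax formula]\label{minimax}
For every nonempty stable set $S\subseteq C(K,L^0)$,
\[
\inf_{x\in S}\|x\|_0=\max_{\nu\in\cP(K)}\EE\Big[\inf_{x\in S}d_\nu(x)\Big].
\]
\end{theorem}

We write $x_n\rightharpoonup x$ if $x_n(t)\to x(t)$ in probability for each $t\in K$. On $L^0(X)$ this is \emph{weak convergence in probability}: $f(x_n)\to f(x)$ in probability for each $f\in X^*$.

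\begin{corollary}\label{weak}
Let $E$ be a module of random fields. A stable set $\cC\subseteq E$ is closed if and only if $x_n\in\cC$ and $x_n\rightharpoonup x\in E$ imply $x\in\cC$. An $L^0$-linear map $u:E\to L^0$ is continuous if and only if $x_n\rightharpoonup0$ implies $u(x_n)\to0$ in probability.
\end{corollary}

\section{On Conditional Even Convexity without $L^0$-seminorms}\label{results}

We consider five properties of a module $E$.

\begin{description}
\item[(ECV)] Every nonempty closed $L^0$-convex set is conditionally evenly convex.
\item[(SEP)] If $\cC$ is nonempty, closed, $L^0$-convex and satisfies (CSet), and $x$ is outside $\cC$ on $\Omega$, there is $u\in E^*$ with $u(\xi)<u(x)$ on $\Omega$ for all $\xi\in\cC$.
\item[(REP)] Every $\pi:E\to\bar L^0$ with (REG), (QCO) and (LSC) has the representation (\ref{rep}).
\item[(EXT)] Every continuous $L^0$-linear functional on a submodule extends to an element of $E^*$.
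\item[(SN)] For every nonempty closed stable set $\cC$ and every $x\in E$ there is a continuous $L^0$-seminorm $p$ with $\inf_{\xi\in\cC}p(x-\xi)>0$ on $H_{\cC,x}$.
\end{description}

Property (SEP) is the assumption S-Closed of \cite{FM}. Property (SN) asks that the continuous $L^0$-seminorms determine the closed stable sets, even if they do not determine the topology.

Recall that a Banach space $X$ has \emph{finite cotype} if there are $q,c<\infty$ such that $(\sum_i\|v_i\|^q)^{1/q}\le c\,\EE\|\sum_i\theta_iv_i\|$ for all finite families $v_i\in X$, where the $\theta_i$ are independent symmetric signs. Hilbert spaces, uniformly convex spaces and the spaces $L^p$, $1\le p<\infty$, have finite cotype. The spaces $c_0$, $C[0,1]$ and $L^\infty[0,1]$ do not.

\begin{theorem}\label{main}
Let $\PP$ be atomless, let $X$ be a Banach space, and let $E$ be $L^0(X)$ or $\widehat L^0(X)$, with the metric $\|\cdot\|_0$. Each of the properties (ECV), (SEP), (REP), (EXT), (SN) holds if and only if $X$ has finite cotype.

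In that case there is a constant $L$, depending only on $X$, with the following property. For every nonempty $L^0$-convex $\cC\subseteq E$ and every $x\in E$ there are $u\in E^*$ and $\delta\in L^0_+$ such that
\begin{equation}\label{quant}
u(\xi)+\delta\le u(x)\ \ \forall\xi\in\cC,\qquad\EE[\delta\wedge1]\ge\inf_{\xi\in\cC}\|x-\xi\|_0,\qquad\EE\big[|u(z)|\wedge1\big]\le L\|z\|_0\ \ \forall z\in E.
\end{equation}
\end{theorem}

A compact space is \emph{scattered} if each of its nonempty subsets has a relatively isolated point. For compact metric spaces this means countable.

\begin{theorem}\label{scattered}
Let $\PP$ be atomless, let $K$ be a compact Hausdorff space, and let $E=C(K,L^0)$. Each of the properties (ECV), (SEP), (REP), (EXT), (SN) holds if and only if $K$ is scattered.
\end{theorem}

Thus conditional duality is available for sequences that converge in probability, where $K=\mathbb N\cup\{\infty\}$, and it fails for stochastically continuous processes on $[0,1]$.

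\begin{corollary}[Kalton's theorem for $L^0$-modules]\label{kalton}
For an arbitrary probability space $(\Omega,\cG,\PP)$ the following are equivalent:
\begin{enumerate}
\item Every complete metrizable topological $L^0$-module with (ECV) is random locally convex.
\item $\PP$ is purely atomic.
\end{enumerate}
\end{corollary}

\begin{remark}
When $\cG$ is trivial, $L^0(X)$ is just $X$ with its norm topology, and all five properties hold for every $X$. The role of cotype is therefore a purely conditional effect. We do not characterize all modules with (ECV). In particular, we do not know whether (ECV) implies (SN) in every complete metrizable module.
\end{remark}

\section{On Quasi-Convex maps with the Fatou property}\label{maps}

In this section $E=L^0(X)$. The level sets of a regular map are stable. By Corollary \ref{weak}, (LSC) is then equivalent to the following Fatou property.

\begin{description}
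\item[(FAT)] If $x_n\rightharpoonup x$, $Y\in L^0$ and $\pi(x_n)\le Y$ on $T_\pi$ for all $n$, then $\pi(x)\le Y$ on $T_\pi$.
\end{description}

In a Hilbert space the dual variables can be described completely.

\begin{corollary}\label{hilbert}
Let $X$ be a separable Hilbert space. Then $E^*$ consists of the functionals $x\mapsto\langle x,TZ\rangle$, where $T$ is a deterministic Hilbert--Schmidt operator and $Z\in L^0(X)$. Every $\pi$ with (REG), (QCO) and (FAT) satisfies
\[
\pi(x)=\sup_{T,Z}\ \inf\big\{\pi(\xi)\mid\langle\xi,TZ\rangle\ge\langle x,TZ\rangle\big\}.
\]
\end{corollary}

Now let $X=L^p(\Omega',\mathcal H,\PP')$ for a second probability space. For $p<\infty$, the underlying module of $L^0(X)$ is the module $L^p_\cG(\cG\otimes\mathcal H)$ used in \cite{FKV,FM}. A \emph{conditional coherent risk measure} is a regular, decreasing, subadditive map $\rho:E\to L^0$ with $\rho(\lambda x+Y)=\lambda\rho(x)-Y$ for $\lambda\in L^0_+$ and $Y\in L^0$.

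\begin{corollary}\label{lp}
Let $X=L^p(\Omega',\mathcal H,\PP')$ be infinite dimensional.
\begin{enumerate}
\item If $1\le p<\infty$, every $\pi$ with (REG), (QCO) and (FAT) has the representation (\ref{rep}) by functionals that are sequentially continuous for weak convergence in probability.
\item If $p=\infty$, there is a conditional coherent risk measure with (FAT) that has no representation (\ref{rep}) by such functionals.
\end{enumerate}
\end{corollary}

\section{Proofs}\label{proofs}

\paragraph{The minimax formula and its consequences}\mbox{}\medskip

\begin{proof}[Proof of Theorem \ref{minimax}]
Let $\eta=\inf_S\|x\|_0$. For every $\nu$ we have $\EE[\inf_Sd_\nu]\le\eta$, so it suffices to find one $\nu$ with the opposite inequality. For $x\in S$ define $\varphi_x\in C(K)$ by $\varphi_x(t)=\EE[|x(t)|\wedge1]$, and let $\Phi$ be the uniform closure of $\{\varphi_x\mid x\in S\}$.

We claim that $\Phi$ is convex. Fix $x,y\in S$, a real $\lambda\in[0,1]$ and $\epsilon>0$. The random variables $g_t=(|x(t)|\wedge1)-(|y(t)|\wedge1)$, $t\in K$, form a compact subset of $L^1(\PP)$. Take a finite $\epsilon$-net $g_{t_1},\dots,g_{t_m}$. Since $\PP$ is atomless, Lyapunov's convexity theorem gives $A\in\cG$ with $\EE[(\one_A-\lambda)g_{t_i}]=0$ for all $i$. The element $z=\one_Ax+\one_{A^c}y$ of $S$ satisfies
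\[
|\varphi_z(t)-\lambda\varphi_x(t)-(1-\lambda)\varphi_y(t)|=\big|\EE[(\one_A-\lambda)g_t]\big|\le\epsilon\qquad\forall t\in K,
\]
which proves the claim.

The set $\Phi$ is disjoint from the open convex set $O=\{\psi\in C(K)\mid\max\psi<\eta\}$. Hence there is a nonzero signed Radon measure $\nu$ with $\int\psi\,d\nu\le\int\varphi\,d\nu$ for $\psi\in O$, $\varphi\in\Phi$. Subtracting a nonnegative function preserves $O$, so $\nu\ge0$ and we may take $\nu\in\cP(K)$. Then $\EE[d_\nu(x)]=\int\varphi_x\,d\nu\ge\eta$ for all $x\in S$. By stability the family $\{d_\nu(x)\mid x\in S\}$ is directed downward. Its infimum is therefore the limit of a decreasing sequence from the family, and has expectation at least $\eta$.
\end{proof}

\begin{lemma}\label{control}
Let $E$ be a module of random fields on $K$.
\begin{enumerate}
\item If $\cC\subseteq E$ is nonempty, closed and stable and $x\in E$, there is $\nu\in\cP(K)$ with $\inf_{\xi\in\cC}d_\nu(x-\xi)>0$ on $H_{\cC,x}$.
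\item If $p$ is a continuous $L^0$-seminorm on $E$, there are $\nu\in\cP(K)$ and $\Lambda\in L^0_{++}$ such that
\begin{align}
d_\nu(z)&\ge\Lambda\ \text{ on }\{p(z)\ge1\}&&\forall z\in E,\label{dom1}\\
\Lambda\,p(z)&\le p_\nu(z)&&\forall z\in E\cap L^0(C(K)).\label{dom2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $B_\nu=\{\inf_{\xi\in\cC}d_\nu(x-\xi)>0\}$. If $\nu=\sum_{n\ge1}2^{-n}\nu_n$, then $B_\nu\supseteq\bigcup_nB_{\nu_n}$. Hence some $\nu$ maximizes $\PP(B_\nu)$, and then $B_{\nu'}\subseteq B_\nu$ for all $\nu'$. Suppose that $A=H_{\cC,x}\setminus B_\nu$ is not null. If $\|\one_A(x-\xi_n)\|_0\to0$ with $\xi_n\in\cC$, then $\one_Ax+\one_{A^c}\xi_1$ is the limit of $\one_A\xi_n+\one_{A^c}\xi_1$ and so lies in $\cC$. This contradicts $A\subseteq H_{\cC,x}$. Thus the stable set $\one_A(x-\cC)$ is at positive distance from $0$. Theorem \ref{minimax} gives $\nu'$ with $\PP(A\cap B_{\nu'})>0$, a contradiction.

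2. Take $D$ and $x_1$ for $p$ as in Lemma \ref{support}. The set $\cC=\{\xi\in E\mid p(\xi)\ge1\text{ on }D\}$ is closed, stable and contains $x_1$, and $0$ is outside $\cC$ on $D$. Item 1 with $x=0$ gives $\nu$. Put $\Lambda=\inf_\cC d_\nu$ on $D$ and $\Lambda=1$ elsewhere. For $z\in E$, the event $B=\{p(z)\ge1\}$ lies in $D$ and $\one_Bz+\one_{B^c}x_1\in\cC$. This gives (\ref{dom1}). For (\ref{dom2}), apply (\ref{dom1}) to $\one_{\{p(z)>0\}}z/p(z)$ and use $d_\nu\le p_\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{weak}]
Convergence in $\|\cdot\|_0$ implies $\rightharpoonup$, which gives both ``if'' parts. Conversely, if $x_n\rightharpoonup x$, dominated convergence gives $\EE[d_\nu(x-x_n)]\to0$ for every $\nu$. When $x_n\in\cC$, Theorem \ref{minimax} applied to $x-\cC$ shows that $x$ is in the closure of $\cC$. When $u\in E^*$ and $x_n\rightharpoonup0$, (\ref{dom1}) for $p=|u|$ gives $\PP(|u(x_n)|\ge\gamma)\le\PP(d_\nu(x_n/\gamma)\ge\Lambda)\to0$ for every $\gamma>0$.
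\end{proof}

\begin{proof}[Proof of Proposition \ref{notrlc}]
Let $V\subseteq C(K)$ be the subspace and $\Sigma$ its unit sphere, so that $\|v\|_0=1$ on $\Sigma$. For every $\nu$ we have $\inf_\Sigma p_\nu=0$, by an argument of Grothendieck. Otherwise $\|v\|_\infty\le c\|v\|_{L^2(\nu)}$ on $V$ for some $c$. Any $L^2(\nu)$-orthonormal $v_1,\dots,v_n\in V$ would then satisfy $\sum_iv_i(t)^2\le c^2$ for all $t$, whence $n\le c^2$.

Suppose that a family $\mathcal Z$ generates the topology. A finite sum $p$ of members of $\mathcal Z$ is continuous, so (\ref{dom2}) provides $v\in\Sigma$ with $\EE[p(v)\wedge1]$ arbitrarily small. We obtain a net in $\Sigma$ along which every member of $\mathcal Z$ tends to $0$ in probability. This net does not tend to $0$.
\end{proof}

\paragraph{Two criteria} The next two propositions reduce Theorems \ref{main} and \ref{scattered} to one estimate and one construction each.

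\begin{proposition}\label{positive}
In a module of random fields, (SN) implies (ECV), (SEP), (REP) and (EXT).
\end{proposition}

\begin{proof}
Let $\cC$ be nonempty, closed and $L^0$-convex, and let $x\in E$. Lemma \ref{MO}, applied to $x-\cC$ and to the seminorm given by (SN), yields $u\in E^*$ with
\begin{equation}\label{strict}
u(\xi)<u(x)\ \text{ on }H_{\cC,x}\qquad\forall\xi\in\cC.
\end{equation}
This proves (SEP), and (ECV) follows from the criterion recalled after (\ref{ecv}).

\emph{(REP).} Let $r$ be the right hand side of (\ref{rep}); clearly $r\le\pi(x)$. If equality fails, there is a real $c$ such that $A=\{r<c<\pi(x)\}$ is not null. The choice $u=0$ shows that $\inf_E\pi\le r$. After shrinking $A$ we therefore find $\xi_0$ with $\pi(\xi_0)\le c$ on $A$. In particular $A\subseteq T_\pi$, and by concatenation we may assume that $\pi(\xi_0)$ is finite on $T_\pi$. Let $Y=c\one_A+\pi(\xi_0)\one_{T_\pi\setminus A}$. The set $\cC=U_Y$ is closed, $L^0$-convex and contains $\xi_0$, and by (REG) $x$ is outside $\cC$ on $A$. Take $u$ as in (\ref{strict}). If $u(\xi)\ge u(x)$ and $B=A\cap\{\pi(\xi)\le c\}$, then $\one_B\xi+\one_{B^c}\xi_0\in\cC$, so (\ref{strict}) forces $B$ to be null. Hence $\cR(u(x),u)\ge c>r$ on $A$, which is absurd.

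\emph{(EXT).} Let $u$ be continuous and $L^0$-linear on a submodule $M$. Extending $u$ by uniform continuity, we may assume that $M$ is closed. Take $D$ and $x_1$ for $u$ as in Lemma \ref{support}. Then $x_1$ is outside $\ker u$ on $D$. By (SN) there is a continuous $L^0$-seminorm $p$ with $\delta:=\inf_{\xi\in\ker u}p(x_1-\xi)>0$ on $D$. For $y\in M$ and $B=\{u(y)\ne0\}\subseteq D$, the element $\one_B(x_1-y/u(y))$ belongs to $\ker u$, so that $p(y)\ge\delta|u(y)|$ on $B$. Thus $|u|\le\one_D\delta^{-1}p$ on $M$, and Theorem \ref{HB} provides a continuous extension.
\end{proof}

\begin{definition}
A closed submodule $M$ of $E$ and a point $x_0\in E$ form an \emph{inseparable pair} if:
\begin{enumerate}
\item[(a)] there is $c>0$ with $\|\one_A(x_0-m)\|_0\ge c\,\PP(A)$ for all $m\in M$ and $A\in\cG$;
\item[(b)] every $u\in E^*$ that vanishes on $M$ vanishes at $x_0$.
\end{enumerate}
\end{definition}

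\begin{proposition}\label{negative}
Let a module of random fields $E$ contain an inseparable pair $(M,x_0)$. Then
\begin{equation}\label{blind}
\text{for every }u\in E^*\text{ there is }m\in M\text{ with }u(m)=u(x_0),
\end{equation}
and all five properties fail.
\end{proposition}

\begin{proof}
Take $D$ and $x_1\in M$ for the restriction of $u$ to $M$, as in Lemma \ref{support}. The functional $\one_{D^c}u$ vanishes on $M$, so $u(x_0)=0$ on $D^c$ by (b). Hence $m=u(x_0)x_1$ satisfies (\ref{blind}).

By (a), $x_0$ is outside $M$ on $\Omega$. By (\ref{blind}), (SEP) fails, and every half space as in (\ref{ecv}) that contains $M$ contains $x_0$. So (ECV) fails, and (SN) fails by Proposition \ref{positive}.

The map $\pi(x)=\one_{H_{M,x}}$ is regular. Its level set $U_Y$ is empty if $\PP(Y<0)>0$, and otherwise it is the closed submodule $\{x\mid\one_{\{Y<1\}}x\in M\}$. Thus $\pi$ has (QCO) and (LSC). We have $\pi(x_0)=1$ and $\pi=0$ on $M$, so (\ref{blind}) gives $\cR(u(x_0),u)=0$ for all $u$. Hence (REP) fails.

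Finally, let $m\in M$, $\lambda\in L^0$, $0<\gamma\le1$ and $A=\{|\lambda|\ge\gamma\}$. By (\ref{elem}) and (a),
\[
\|m+\lambda x_0\|_0\ge\|\gamma\one_A(x_0+m/\lambda)\|_0\ge\gamma c\,\PP(|\lambda|\ge\gamma).
\]
So $m+\lambda x_0\mapsto\lambda$ is well defined and continuous on $M+L^0x_0$. By (b) it has no extension in $E^*$.
\end{proof}

\begin{remark}\label{reduction}
Both times we shall prove (b) by contradiction, starting as follows. If (b) fails, after multiplication by an element of $L^0$ we have $u\in E^*$ with $u=0$ on $M$ and $u(x_0)=1$ on a non-null event $A$. Apply Lemma \ref{control} to $|u|$, and shrink $A$ so that $\Lambda\ge\eta$ on $A$ for a real $\eta>0$. Then
\begin{equation}\label{onA}
d_\nu(z)\ge\eta\ \text{ on }A\cap\{|u(z)|\ge1\},\qquad\eta|u(z)|\le p_\nu(z)\ \text{ on }A,\qquad\forall z\in E\cap L^0(C(K)).
\end{equation}
\end{remark}

\paragraph{Spaces of finite cotype} Until the end of the proof of Theorem \ref{main}, $K$ is the dual ball of $X$. We use two classical results.

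\begin{enumerate}
\item[(F1)] If $X$ has finite cotype, there is $r>1$ such that every $r$-summing operator on $X$ is $1$-summing (\cite{Ma}; \cite[Corollary 11.16]{DJT}). We apply this to the natural map $X\to L^r(\nu)$ and use Pietsch's domination theorem \cite[Theorem 2.12]{DJT}. It follows that for every $\nu\in\cP(K)$ there are $\nu'\in\cP(K)$ and $C<\infty$ with
\begin{equation}\label{pietsch}
\|v\|_{L^r(\nu)}\le C\|v\|_{L^1(\nu')}\qquad\forall v\in X.
\end{equation}
\item[(F2)] If $X$ does not have finite cotype, then for every $n$ it contains $e_1,\dots,e_n$ such that $\frac12\max_i|a_i|\le\|\sum_ia_ie_i\|\le\max_i|a_i|$ for all real $a_i$ (\cite{MP}; \cite[Theorem 14.1]{DJT}).
\end{enumerate}

Some random variables will live on an auxiliary probability space, with probability $\tP$ and expectation $\tE$. If $\theta$ is a symmetric sign independent of the real random variables $(a,b)$, then
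\begin{equation}\label{sign}
\tP(|\theta a+b|\ge s)\ge\tfrac12\,\tP(|a|\ge s)\qquad\forall s>0,
\end{equation}
because $\max(|b+a|,|b-a|)\ge|a|$. The next lemma is the form of Maurey's extrapolation argument that we need.

\begin{lemma}\label{cotype}
If $X$ has finite cotype, there is $L<\infty$ such that, for every $\nu\in\cP(K)$, $p_\nu$ extends to an $L^0$-seminorm on $\widehat L^0(X)$ with
\begin{equation}\label{cont}
d_\nu(x)\le p_\nu(x),\qquad\EE[p_\nu(x)\wedge1]\le L\|x\|_0\qquad\forall x\in\widehat L^0(X).
\end{equation}
\end{lemma}

\begin{proof}
One constant $C\ge1$ serves for all $\nu$ in (\ref{pietsch}). Otherwise choose $\nu_n$ for which the constant $4^n$ is not admissible with any $\nu'$. A constant $C$ admissible for $\sum_{n\ge1}2^{-n}\nu_n$ makes $2^nC$ admissible for $\nu_n$, a contradiction.

Given $\nu$, put $\nu_0=\nu$ and $\nu_{k+1}=\nu_k'$. On the auxiliary space take $f_k\in K$ with law $\nu_k$ and symmetric signs $\theta_k$, all independent, and set
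\[
F=\sum_{k\ge0}2^{-k-1}\theta_kf_k\in K.
\]
Fix $v\in X$ with $p_\nu(v)>0$ and let $a_k=\|v\|_{L^1(\nu_k)}\le\|v\|$. Choose $k$ that maximizes $2^{-k}a_k$. Then $2^{-k}a_k\ge a_0=p_\nu(v)$ and $a_{k+1}\le2a_k$, so that $\|v\|_{L^r(\nu_k)}\le2Ca_k$. Let $G=\{f\in K\mid|f(v)|\ge a_k/2\}$ and $1/r+1/r'=1$. By H\"older's inequality,
\[
a_k/2\le\int_G|f(v)|\,\nu_k(df)\le2Ca_k\,\nu_k(G)^{1/r'}.
\]
Hence $\nu_k(G)\ge c:=(4C)^{-r'}$, and the $k$-th term of $F(v)$ has modulus at least $p_\nu(v)/4$ with probability at least $c$. By (\ref{sign}),
\[
\tE\big[|F(v)|\wedge1\big]\ge\frac c8\,\big(p_\nu(v)\wedge1\big)\qquad\forall v\in X.
\]
For simple $x\in L^0(X)$, Fubini's theorem now gives $\EE[p_\nu(x)\wedge1]\le\frac8c\,\tE\,\EE[|F(x)|\wedge1]\le\frac8c\|x\|_0$. Almost sure approximation extends this to $L^0(X)$. Since $|p_\nu(x)-p_\nu(y)|\le p_\nu(x-y)$, the map $p_\nu$ is uniformly continuous and extends to $\widehat L^0(X)$. The seminorm axioms and (\ref{cont}), with $L=8/c$, pass to the limit.
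\end{proof}

\paragraph{Spaces without finite cotype}\mbox{}

\begin{proposition}\label{construction}
If $X$ does not have finite cotype, then each of the modules $E=L^0(X)$ and $E=\widehat L^0(X)$ contains an inseparable pair $(M,x_0)$ with $x_0\in X$.
\end{proposition}

\begin{proof}
\emph{Step 1: the submodule.} We build a biorthogonal system in finite blocks. Start with $x_0\in X$ and $x_0^*\in X^*$ of norm one such that $x_0^*(x_0)=1$. At stage $k\ge1$ let $Q_kv=v-\sum e^*(v)e$, where the sum runs over the pairs $(e,e^*)$ already chosen. This is a projection onto the intersection $Z_k$ of the kernels of the $e^*$, and it annihilates the vectors $e$. Put
\[
R_k=2\|Q_k\|,\qquad t_k=2\cdot4^kR_k,\qquad J_k=\lceil2kt_k\rceil,\qquad n_k=k2^{J_k}.
\]
The space $Z_k$ has finite codimension, so it does not have finite cotype. Choose $2n_k$ vectors in $Z_k$ as in (F2), and label them $v_{k,j},w_{k,j}$ with $j\in\mathbb Z/n_k\mathbb Z$. Extend their coordinate functionals to $Z_k$ with norm at most $2$, and compose with $Q_k$. This gives $v^*_{k,j},w^*_{k,j}\in X^*$ of norm at most $R_k$, and the enlarged system is biorthogonal. The upper estimate in (F2) yields
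\begin{equation}\label{l1}
\sum_j\big(|f(v_{k,j})|+|f(w_{k,j})|\big)\le1\qquad\forall f\in K.
\end{equation}
Since $\PP$ is atomless, $\Omega$ carries for each $k$ a random variable $\kappa_k$ uniform on $\mathbb Z/n_k\mathbb Z$, and independent symmetric signs $\varepsilon_{k,j}$, $j\in\mathbb Z/n_k\mathbb Z$. Let $M_0$ be the submodule generated by
\begin{equation}\label{gen}
x_0-t_k\sum_jv_{k,j}\qquad\text{and}\qquad v_{k,j+\kappa_k}-\varepsilon_{k,j}w_{k,j}\qquad(k\ge1,\ j\in\mathbb Z/n_k\mathbb Z),
\end{equation}
and let $M$ be its closure in $E$.

\medskip

\noindent\emph{Step 2: property (a).} On the auxiliary space let $f_0=x_0^*$, and for $k\ge1$ let $f_k$ be uniformly distributed over the $2n_k$ functionals $v^*_{k,j}/R_k$, $w^*_{k,j}/R_k$. With symmetric signs $\theta_k$, and all these variables independent, set $F=\sum_{k\ge0}2^{-k-1}\theta_kf_k\in K$. We claim that every $y\in x_0-M_0$ satisfies
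\begin{equation}\label{far}
\tP\big(|F(y(\omega))|\ge\tfrac14\big)\ge\tfrac14\qquad\text{for almost every }\omega.
\end{equation}
Write $x_0-y$ as a finite combination of the elements (\ref{gen}), and let $\lambda_k\in L^0$ be the coefficient of $x_0-t_k\sum_jv_{k,j}$. Biorthogonality gives
\[
x_0^*(y)=1-\sum_{k\ge1}\lambda_k,\qquad v^*_{k,j+\kappa_k}(y)+\varepsilon_{k,j}w^*_{k,j}(y)=\lambda_kt_k.
\]
Fix $\omega$. If $|x_0^*(y)|\ge1/2$, the term of index $0$ in $F(y)$ has modulus at least $1/4$. Otherwise $|\lambda_k|\ge2^{-k-1}$ for some $k\ge1$. The second identity splits the $2n_k$ functionals of block $k$ into pairs, and one member of each pair has modulus at least $2^{-k-2}t_k$ at $y$. So, with probability at least $1/2$, the term of index $k$ in $F(y)$ has modulus at least $2^{-2k-3}t_k/R_k=1/4$. In both cases (\ref{sign}) gives (\ref{far}).

By Fubini's theorem, $\|\one_Ay\|_0\ge\tE\,\EE[\one_A(|F(y)|\wedge1)]\ge\PP(A)/16$ for all $A\in\cG$. This inequality extends to $y\in x_0-M$.

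\medskip

\noindent\emph{Step 3: a separating functional spreads over each block.} Suppose that (b) fails, and take $u,A,\nu,\eta$ as in Remark \ref{reduction}. Fix $k$ and drop it from the subscripts. Since $u$ vanishes on the elements (\ref{gen}),
\[
\alpha_j:=u(v_{j+\kappa})=\varepsilon_ju(w_j),\qquad\sum_j\alpha_j=\frac1t\ \text{ on }A.
\]
By (\ref{onA}) we have $\alpha_j^2\le\eta^{-2}p_\nu(v_{j+\kappa})\,p_\nu(w_j)$ on $A$. By (\ref{l1}), the deterministic sums $\sum_jp_\nu(v_j)$ and $\sum_jp_\nu(w_j)$ are at most $1$. Since $\kappa$ is uniform, $\EE[p_\nu(v_{j+\kappa})]\le1/n$ for every $j$. Therefore
\begin{equation}\label{spread}
\EE\Big[\one_A\sum_j\alpha_j^2\Big]\le\frac1{\eta^2n}.
\end{equation}

\noindent\emph{Step 4: a heavy tailed test vector.} On the auxiliary space take independent variables $\zeta_j$ as in Lemma \ref{tails}, with parameter $J=J_k$, and put
\[
z=\frac{2t}J\sum_j\zeta_j\varepsilon_jw_j.
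\]
For each of the finitely many values of $(\zeta_j)$ this is an element of $L^0(X)$, and $u(z)=\frac{2t}J\sum_j\zeta_j\alpha_j$. Note that $2t/J\le1/k$. For $\omega\in A$, the variable $u(z)(\omega)$ has $\tP$-mean $2$ and $\tP$-variance at most $2^{J+1}\sum_j\alpha_j^2(\omega)$. Chebyshev's inequality and (\ref{spread}) give
\[
(\PP\otimes\tP)\big(A\cap\{u(z)<1\}\big)\le\frac{2^{J+1}}{\eta^2n}=\frac2{\eta^2k}.
\]
By the first part of (\ref{onA}),
\begin{equation}\label{lower}
\tE\,\EE[d_\nu(z)]\ge\eta\Big(\PP(A)-\frac2{\eta^2k}\Big).
\end{equation}
On the other hand, for each $f\in K$ we have $f(z)=\sum_j\beta_j\varepsilon_j\zeta_j$ with deterministic $\beta_j=\frac{2t}Jf(w_j)$, and $\sum_j|\beta_j|\le1/k$ by (\ref{l1}). Lemma \ref{tails}, applied under $\PP\otimes\tP$ and integrated with respect to $\nu$, gives $\tE\,\EE[d_\nu(z)]\le5/\sqrt k$. As $A$ and $\eta$ do not depend on $k$, this contradicts (\ref{lower}) for large $k$.
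\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $X$ does not have finite cotype, all five properties fail by Propositions \ref{construction} and \ref{negative}. If $X$ has finite cotype, item 1 of Lemma \ref{control} and Lemma \ref{cotype} give (SN) with $p=p_\nu$, and Proposition \ref{positive} gives the other four properties.

To obtain (\ref{quant}), let $\nu$ attain the maximum in Theorem \ref{minimax} for $S=x-\cC$, and put $\delta=\inf_Sp_\nu$. Then $\delta\wedge1\ge\inf_Sd_\nu$, which is the second inequality. Lemma \ref{MO} provides $u$ with $u\ge\delta$ on $S$ and $|u|\le p_\nu$. Together with (\ref{cont}) this gives the other two.
\end{proof}

\paragraph{Stochastically continuous fields} We use two facts on compact Hausdorff spaces. If $K$ is scattered, every Radon measure on $K$ is concentrated on a countable set \cite{Ru}. If $K$ is not scattered, it maps continuously onto $[0,1]$ \cite{PS}.

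\medskip

\begin{proof}[Proof of Theorem \ref{scattered}]
Let $K$ be scattered; we prove (SN). Given $\cC$ and $x$, take $\nu=\sum_ic_i\delta_{t_i}$ from item 1 of Lemma \ref{control}, and put $\Delta=\inf_{\xi\in\cC}d_\nu(x-\xi)$. Choose a positive integer valued $N\in L^0$ with $\sum_{i>N}c_i\le\Delta/2$ on $H_{\cC,x}$. Then $p(z)=\max_{i\le N}|z(t_i)|$ is a continuous $L^0$-seminorm, and $d_\nu\le p+\Delta/2$ on $H_{\cC,x}$. Hence $p(x-\xi)\ge\Delta/2>0$ there, for all $\xi\in\cC$. Proposition \ref{positive} gives the other properties.

Let $K$ not be scattered. By Proposition \ref{negative} it suffices to find an inseparable pair. Take a continuous surjection $h:K\to\mathbb T=\mathbb R/\mathbb Z$ and a random variable $\kappa$ on $\Omega$ that is uniform on $\mathbb T$. For $\phi\in C(\mathbb T)$ put $y_\phi(s)=\phi(s)-\phi(\kappa-s)$. Let $M$ be the closed submodule generated by the fields $y_\phi\circ h$, and let $x_0=1$.

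Every $L^0$-linear combination $y$ of the $y_\phi$ satisfies $(1-y(s))+(1-y(\kappa-s))=2$. Hence $\int_{\mathbb T}(|1-y(s)|\wedge1)\,ds\ge1/2$. Since $h$ is onto, (a) follows with $c=1/2$.

Suppose that (b) fails, and take $u,A,\nu,\eta$ as in Remark \ref{reduction}. Let $\mu$ be the image of $\nu$ under $h$, and let $\Gamma$ be the finite set of points of $\mu$-mass at least $\eta$. Choose open sets $V,W$ with $\Gamma\subseteq V\subseteq\overline V\subseteq W$ such that $W+W$ has Lebesgue measure less than $\PP(A)$. Choose $\phi\in C(\mathbb T)$ equal to $1$ on $V$ and to $0$ off $W$. The event $B=\{\kappa\notin W+W\}$ satisfies $\PP(A\cap B)>0$, and the random function $\psi=\one_B(1-y_\phi)$ vanishes on $V$.

Cover $\mathbb T\setminus V$ by finitely many open sets of $\mu$-measure less than $\eta$. Let $\chi_i$ be continuous functions supported in them with $\sum_i\chi_i=1$ on $\mathbb T\setminus V$, and put $z_i=(\chi_i\psi)\circ h$. For every integer $n$ we have $d_\nu(nz_i)<\eta$, so $|u(nz_i)|<1$ on $A$ by (\ref{onA}). Thus $u(z_i)=0$ on $A$. But $\sum_iu(z_i)=u(\psi\circ h)=\one_Bu(x_0)=1$ on $A\cap B$, a contradiction.
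\end{proof}

\paragraph{The corollaries}\mbox{}\medskip

\begin{proof}[Proof of Corollary \ref{kalton}]
(1)$\Rightarrow$(2). Suppose that the atomless part $\Omega_0$ of $\Omega$ is not null. Form $\widehat L^0(\ell^2)$ over $\Omega_0$ with the probability $\PP(\cdot\mid\Omega_0)$, and let $L^0$ act on it by restriction. All functionals and seminorms vanish off $\Omega_0$, and $D_\cC\subseteq\Omega_0$ for every $\cC$. By Theorem \ref{main} and Proposition \ref{notrlc}, this complete metrizable module has (ECV) and is not random locally convex.

(2)$\Rightarrow$(1). Let $A_n$ be the atoms and let $E$ be a complete metrizable module with (ECV). Each $E_n=\one_{A_n}E$ is a complete metrizable topological vector space. Given a neighborhood $U$ of $0$, there are $\epsilon>0$ and a neighborhood $V$ of $0$ with $\lambda V\subseteq U$ whenever $\EE[|\lambda|\wedge1]<\epsilon$. Since $V$ is absorbing, $\one_AE\subseteq U$ whenever $\PP(A)<\epsilon$. It follows that $E$ is the topological product of the $E_n$.

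A closed subspace $N$ of $E_n$ is a closed submodule of $E$. If $x\in E_n\setminus N$, some half space $\{u<Y\text{ on }D_N\}$ contains $N$ but not $x$. We have $Y>0$ on $D_N$ and $u(x)=0$ off $A_n$. Hence $A_n\subseteq D_N$ and $u(x)\ge Y>0$ on $A_n$. The value of $u$ on $A_n$ is a continuous real linear functional that is bounded above on $N$, and so vanishes on $N$. Thus $N$ is weakly closed, and $E_n$ is locally convex by Kalton's theorem \cite{Ka}. The $L^0$-seminorms $x\mapsto q(\one_{A_n}x)\one_{A_n}$, with $q$ a continuous seminorm on $E_n$, generate the topology of $E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hilbert}]
By Theorem \ref{main} we only have to identify $E^*$. Let $u\in E^*$, and take $\nu,\Lambda$ with $\Lambda|u|\le p_\nu$ as in (\ref{dom2}). The positive operator $Q$ defined by $\langle Qv,v\rangle=\int\langle f,v\rangle^2\nu(df)$ has trace at most $1$. Let $(e_i)$ be an orthonormal basis of eigenvectors of $Q$. Choose square summable $\tau_i>0$ such that $\tau_i^2$ is at least the $i$-th eigenvalue, and put $Te_i=\tau_ie_i$. Then $\Lambda|u(x)|\le\|Tx\|$. With $Z_i=u(e_i)/\tau_i$, the choice $x=\sum_{i\le n}Z_ie_i/\tau_i$ gives $\sum_{i\le n}Z_i^2\le\Lambda^{-2}$. Hence $Z=\sum_iZ_ie_i\in L^0(X)$ and $u(x)=\sum_i\langle x,e_i\rangle u(e_i)=\langle x,TZ\rangle$.

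Conversely, let $T$ have Hilbert--Schmidt norm one. Take an orthonormal basis $(e_i)$ such that the $Te_i$ are orthogonal, and let $\nu\in\cP(K)$ be the law of $\sum_i\theta_iTe_i$. Khintchine's inequality gives $\|T^*v\|\le\sqrt2\,p_\nu(v)$. So $|\langle x,TZ\rangle|\le\sqrt2\,\|Z\|\,p_\nu(x)$, and this functional is continuous by Lemma \ref{cotype}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lp}]
Item 1 follows from Theorem \ref{main} and Corollary \ref{weak}. For item 2, let $x_0$, $M_0$, $M$ and the random functional $F=(F_i)\in\ell^1$ be those constructed in Proposition \ref{construction} for the module $L^0(c_0)$. Choose pairwise disjoint non-null events $B_i^+,B_i^-\in\mathcal H$, $i\ge1$, and define an isometry $\iota:c_0\to X$ by $\iota v=\sum_iv_i(\one_{B_i^+}-\one_{B_i^-})$. It induces an isometry of $L^0(c_0)$ into $E=L^0(X)$. Let $\cA$ be the closure in $E$ of $\iota M_0+E_+$, where $E_+$ is the positive cone. It is closed under sums and under multiplication by $L^0_+$, and it contains $\iota M$ and $E_+$.

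The random functional
\[
\widehat F(w)=\sum_i\big(F_i^+\,\EE'[w\mid B_i^+]+F_i^-\,\EE'[w\mid B_i^-]\big),\qquad w\in X,
\]
is positive, has norm at most one, and satisfies $\widehat F\circ\iota=F$. If $a=\iota m+z$ with $m\in M_0$ and $z\in E_+$, then $\widehat F(\iota x_0+\frac18-a)\le F(x_0-m)+\frac18$. By (\ref{far}) and the symmetry of $F$, for almost every $\omega$ this is at most $-\frac18$ with $\tP$-probability at least $\frac18$. Hence $\|\one_A(\iota x_0+\frac18-a)\|_0\ge\PP(A)/64$ for all $a\in\cA$ and $A\in\cG$, so that $\iota x_0+\frac18$ is outside $\cA$ on $\Omega$.

Put $\rho(x)=\inf\{Y\in L^0\mid x+Y\in\cA\}$. If $\iota x_0+Y\in\cA$ and $A=\{Y\le\frac18\}$, then $\one_A(\iota x_0+\frac18)\in\cA$, so $A$ is null. Thus $\rho(\iota x_0)\ge\frac18$. Moreover $\rho(0)\le0$ and $\rho(x)\le\rho(y)+\|x-y\|_X$, so $\rho$ is finite. The properties of $\cA$ make $\rho$ a conditional coherent risk measure. The admissible $Y$ form a downward directed set and $\cA$ is closed, so the infimum is attained and $\{\rho\le Y\}=\cA-Y$. Hence $\rho$ has (LSC), and therefore (FAT). For $u\in E^*$, (\ref{blind}) applied to $u\circ\iota$ gives $m\in M$ with $u(\iota m)=u(\iota x_0)$. Consequently $\cR(u(\iota x_0),u)\le\rho(\iota m)\le0$, and (\ref{rep}) fails at $\iota x_0$.
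\end{proof}

\section{Appendix}

We use the algebraic Hahn--Banach theorem for $L^0$-modules; see \cite{FKV}, and \cite[Section 2]{Guo} for a short proof and earlier references.

\begin{theorem}\label{HB}
Let $E$ be an $L^0$-module, and let $q:E\to L^0$ be subadditive with $q(\lambda x)=\lambda q(x)$ for $\lambda\in L^0_+$. Every $L^0$-linear functional on a submodule that is dominated by $q$ extends to an $L^0$-linear functional on $E$ that is dominated by $q$.
\end{theorem}

The following consequence is obtained by the classical device of Mazur and Orlicz.

\begin{lemma}\label{MO}
Let $p$ be an $L^0$-seminorm on $E$, let $S\subseteq E$ be nonempty and $L^0$-convex, and let $\delta=\inf_Sp$. There is an $L^0$-linear $u:E\to L^0$ with $|u|\le p$ on $E$ and $u\ge\delta$ on $S$.
\end{lemma}

\begin{proof}
Put $q(z)=\inf\{p(z+\lambda s)-\lambda\delta\mid\lambda\in L^0_+,\ s\in S\}$. Then $-p\le q\le p$, and $q(-s)\le-\delta$ for $s\in S$. The map $q$ is subadditive, because $\lambda_1s_1+\lambda_2s_2\in(\lambda_1+\lambda_2)S$. A substitution shows that $q(\gamma z)=\gamma q(z)$ for $\gamma\in L^0_{++}$. This extends to $\gamma\in L^0_+$, since $q$ is regular and $q(0)=0$. Theorem \ref{HB}, applied to the zero submodule, gives an $L^0$-linear $u\le q$, which has the required properties.
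\end{proof}

\begin{lemma}\label{support}
Let $M$ be a module with (CSet), and let $g:M\to L^0$ be $L^0$-linear or an $L^0$-seminorm. There are $D\in\cG$ and $x_1\in M$ such that $g(x_1)=\one_D$ and $g(y)=0$ on $D^c$ for all $y\in M$.
\end{lemma}

\begin{proof}
Let $D$ be the essential supremum of the events $\{g(y)\ne0\}$, $y\in M$. It is a countable disjoint union of events $A_n\subseteq\{g(y_n)\ne0\}$. Take $x_1=\sum_n\one_{A_n}y_n/g(y_n)$.
\end{proof}

\begin{lemma}\label{tails}
Let $J\ge1$ be an integer. Let $\zeta_j$ take the value $2^i$ with probability $2^{-i}$ for $i=1,\dots,J$, and the value $0$ otherwise. Let $\varepsilon_j$ be symmetric signs, with all these variables independent. Then $\EE[\zeta_j]=J$, $\EE[\zeta_j^2]\le2^{J+1}$, and for every finite real family $(\beta_j)$
\[
\EE\Big[\Big|\sum_j\beta_j\varepsilon_j\zeta_j\Big|\wedge1\Big]\le5\Big(\sum_j|\beta_j|\Big)^{1/2}.
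\]
\end{lemma}

\begin{proof}
The two moments are computed directly. Summing geometric series, we find for every $s>0$ that $\PP(\zeta_j>s)\le2/s$ and $\EE[\zeta_j^2\one_{\{\zeta_j\le s\}}]\le2s$. Let $b=\sum_j|\beta_j|>0$ and $\gamma>0$. The probability that $|\beta_j|\zeta_j>\gamma$ for some $j$ is at most $2b/\gamma$. The sum $\sum_j\beta_j\varepsilon_j\zeta_j\one_{\{|\beta_j|\zeta_j\le\gamma\}}$ has mean zero and variance at most $2\gamma b$. By Chebyshev's inequality, $\PP(|\sum_j\beta_j\varepsilon_j\zeta_j|>\gamma)\le4b/\gamma$. The expectation in the statement is thus at most $\gamma+4b/\gamma$, and we take $\gamma=\sqrt b$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} A. Avil\'es and J. M. Zapata, Boolean-valued models as a foundation for locally $L^0$-convex analysis and conditional set theory, \emph{J. Appl. Logics} 5 (2018), 389--420.

\bibitem{DJT} J. Diestel, H. Jarchow and A. Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.

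\bibitem{DRS} P. L. Duren, B. W. Romberg and A. L. Shields, Linear functionals on $H^p$ spaces with $0<p<1$, \emph{J. Reine Angew. Math.} 238 (1969), 32--60.

\bibitem{Fe} W. Fenchel, A remark on convex sets and polarity, \emph{Comm. S\'em. Math. Univ. Lund}, Tome Suppl\'ementaire (1952), 82--89.

\bibitem{FKV} D. Filipovi\'c, M. Kupper and N. Vogelpoth, Separation and duality in locally $L^0$-convex modules, \emph{J. Funct. Anal.} 256 (2009), 3996--4029.

\bibitem{FM} M. Frittelli and M. Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, arXiv:1209.0956.

\bibitem{FM2} M. Frittelli and M. Maggis, Complete duality for quasiconvex dynamic risk measures on modules of the $L^p$-type, arXiv:1201.1788.

\bibitem{Guo} T. Guo, Relations between some basic results derived from two kinds of topologies for a random locally convex module, \emph{J. Funct. Anal.} 258 (2010), 3024--3047; see also arXiv:0908.1843.

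\bibitem{GXC} T. Guo, H. Xiao and X. Chen, A basic strict separation theorem in random locally convex modules, \emph{Nonlinear Anal.} 71 (2009), 3794--3804.

\bibitem{GZZ} T. Guo, S. Zhao and X. Zeng, Random convex analysis (I): separation and Fenchel--Moreau duality in random locally convex modules, arXiv:1503.08695.

\bibitem{HU} F. Hiai and H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, \emph{J. Multivariate Anal.} 7 (1977), 149--182.

\bibitem{Ka} N. J. Kalton, Basic sequences in $F$-spaces and their applications, \emph{Proc. Edinburgh Math. Soc.} 19 (1974), 151--167.

\bibitem{Ma} B. Maurey, Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$, \emph{Ast\'erisque} 11 (1974).

\bibitem{MP} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \emph{Studia Math.} 58 (1976), 45--90.

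\bibitem{PS} A. Pe{\l}czy\'nski and Z. Semadeni, Spaces of continuous functions (III), \emph{Studia Math.} 18 (1959), 211--222.

\bibitem{PV} J.-P. Penot and M. Volle, On quasi-convex duality, \emph{Math. Oper. Res.} 15 (1990), 597--625.

\bibitem{Ru} W. Rudin, Continuous functions on compact spaces without perfect subsets, \emph{Proc. Amer. Math. Soc.} 8 (1957), 39--42.

\bibitem{WG} M. Wu and T. Guo, A counterexample shows that not every locally $L^0$-convex topology is necessarily induced by a family of $L^0$-seminorms, arXiv:1501.04400.

\end{thebibliography}

\end{document}
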